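# How Much Attention Must Go to the Wrong Edges?

Claude

*Autonomous unpublished manuscript*

## Abstract

Graph attention is motivated, and often evaluated, by its ability to switch off edges between different classes. We ask whether a layer that does this can still classify the nodes. Consider the two-class contextual stochastic block model with edge probabilities $p>q$, an informative graph, and feature signal-to-noise ratio $\kappa\to\infty$. Each goal is then easy by itself. We show that they conflict, and we find the exact trade-off over all single-head attention functions. If the coefficients are at most a constant times the uniform ones, both goals can be met if and only if $2\kappa-\sqrt{2\log n}\to+\infty$. Below this threshold, a perfect classifier must keep a fraction $q^2/(p^2+q^2)$ of its attention on inter-class edges. It can square the homophily odds $p/q$ and do no more. For unrestricted coefficients the answer is again explicit. It is not monotone in $\kappa$, because noisier features supply neighbors that act as attention sinks. We also show that two attention architectures from the literature have a phase transition at intensity $\frac12\log(p/q)$.

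## 1 Introduction

A graph attention layer [15] averages the features of a node's neighbors, with weights computed from those features. Fountoulakis, Levi, Yang, Baranwal and Jagannath [5] analyzed it on the contextual stochastic block model (CSBM). In their "easy regime", $\kappa=\omega(\sqrt{\log n})$, they construct attention that drops the inter-class edges, and they deduce that it classifies every node. In their "hard regime" they show that every attention function misclassifies some edges.

The fraction of edges in that lower bound vanishes when $\kappa\to\infty$. Indeed, any diverging $\kappa$ allows attention to remove almost all weight from inter-class edges. On an informative graph, any diverging $\kappa$ also allows plain graph convolution to classify every node. This leads to the question of this paper: *how much attention must a layer leave on inter-class edges in order to classify the nodes?*

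A short calculation suggests why the answer is not zero. Suppose that a node with a typical positive feature multiplies the weights of its positive neighbors by $b$. If $2\kappa<\sqrt{2\log n}$, a few negative nodes have the same feature. They weigh their own class against the other in the ratio $p:bq$, so they need $b<p/q$. The typical node is then left with a ratio $bp:q$ below $p^2:q^2$. A general attention function can also use heavy-tailed weights, select rare neighbors, and exploit the magnitudes of the values. We account for all of these, and the last one changes the answer. Informally, our results are the following.

1. In any one-layer sum aggregation that classifies accurately, the messages supporting a node's label outweigh those opposing it by a factor of at most $(p/q)^2$. This holds at almost every node whose feature leaves its label in doubt, at all graph densities and all $\kappa$ (Theorem 4).
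2. We determine the least inter-class attention compatible with a given error rate, including the critical window (Theorem 5). For nearly uniform coefficients, the threshold for achieving both goals is half the threshold of the graph-free classifier (Corollary 6).
3. For unrestricted coefficients, better features can force *more* attention onto inter-class edges (Corollary 7). A layer that escapes the obstruction does so by attending to neighbors with negligible values (Proposition 8).
4. We find sharp classification thresholds for the architectures of [5] and [11] at fixed intensity (Theorem 9). We also show that two heads remove the obstruction (Proposition 10).

### 1.1 Limitations of the setting

As in [5], we study one layer, two Gaussian classes, and classification by the sign of the output. A score depends only on the features at the two ends of an edge. The attention function may depend on the model parameters but not on the sample. Edge features and scores computed from convolved features [6] are outside this class. The exact trade-off is proved for homophilous graphs with $n(p-q)^2/(p+q)=\omega(\log n)$. All results are asymptotic, and we report no experiments.

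### 1.2 Relevant work

The closest results are in [5] and in Ma et al. [11]. Theorem 9 of [5] shows that every attention function misclassifies a fraction $2\Phi_c(\kappa)^2$ of the inter-class edges, where $\Phi_c$ is the Gaussian tail. Our lower bound uses the requirement that the nodes be classified, and it stays of constant order up to $\kappa\approx\frac12\sqrt{2\log n}$. Ma et al. show that one sign-based mechanism helps when structural noise dominates and hurts when feature noise dominates. For $1\ll\kappa\ll\sqrt{\log n}$ they conjecture that a smaller intensity is needed. Theorem 9 below identifies the critical intensity, and Theorem 5 extends the obstruction to all attention functions.

Temperature is studied further in [12]. Laha, Liu and Austern [9] observe, in a regression model, that selecting and averaging neighbors with the same noisy coordinates creates bias. Graph convolution and Bayesian message functions on the CSBM are analyzed in [2, 16]. Agreement between attention and labels is used as a measure of quality in [7, 10] and as a training objective in [4]. To our knowledge, its optimal trade-off with classification has not been studied.

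The distinction between attention weights and weighted values is due to [8]. Experiments in [13] show that a model can keep using inputs whose attention is penalized. Attention sinks were observed in [17] and proved necessary for a different task in [14]. Comparing two labels of a single node is a standard device in lower bounds for exact recovery [1].

## 2 Preliminaries

The labels $y_1,\dots,y_n$ are independent and uniform in $\{\pm1\}$. Given the labels, all features and edges are independent. The features are $X_i\sim N(y_i\mu,\sigma^2I)$ in $\mathbb R^d$, with $\mu\ne0$. Two nodes are adjacent with probability $p$ if their labels agree and $q$ otherwise. The neighborhood $N_i$ includes $i$. Put

$$\kappa=\frac{\|\mu\|}{\sigma},\qquad x_i=\frac{\mu^TX_i}{\sigma\|\mu\|}=y_i\kappa+g_i,\qquad \eta=\frac{p-q}{p+q},\qquad G=\frac{n(p-q)^2}{p+q}.$$

The $g_i$ are independent standard Gaussians, independent of the labels and the graph.

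An *attention function* is any measurable $\Psi:\mathbb R^d\times\mathbb R^d\to\mathbb R$. Its coefficients and outputs are

$$\gamma_{ij}=\frac{e^{\Psi(X_i,X_j)}}{\sum_{k\in N_i}e^{\Psi(X_i,X_k)}},\qquad h_i=\sum_{j\in N_i}\gamma_{ij}x_j .$$

The value direction $\mu/\|\mu\|$ is the one used in [5]. If a layer uses another unit vector $w$ with $w^T\mu>0$ for both scores and values, our results apply to the projected model, with $\kappa=w^T\mu/\sigma$.

Node $i$ is *misclassified* if $y_ih_i\le0$. We write $\varphi$, $\Phi$ and $\Phi_c=1-\Phi$ for the standard Gaussian density, distribution function and tail, and $a_\pm=\max(\pm a,0)$. Parameters and functions may depend on $n$ unless called fixed. "With high probability" (w.h.p.) means with probability $1-o(1)$.

## 3 Suppression of inter-class edges and its cost for node classification

We first define the two quantities being traded, and a measure of how concentrated the coefficients are.

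**Definition 1 (Leak).** Let $L_i=\sum_{j\in N_i:\,y_j\ne y_i}\gamma_{ij}$. The *leak* of $\Psi$ is $\mathbf E[\frac1n\sum_iL_i]=\mathbf EL_1$.

**Definition 2 (Level).** A classifier has *level* $z$ if w.h.p. it misclassifies fewer than $n\Phi_c(z)$ nodes.

Define $z_n$ by $\Phi_c(z_n)=1/n$, so that $z_n=\sqrt{2\log n}-o(1)$. Level $z_n$ is perfect classification.

**Definition 3 (Flatness).** For $B\in[1,\infty]$, the function $\Psi$ is *$B$-flat* if w.h.p. $\max_j\gamma_{1j}\le B/|N_1|$.

Thus flatness concerns all but $o(n)$ nodes, and $B=\infty$ imposes no restriction. The following assumption is in force throughout.

**Assumption 1.** We have $p\ge q>0$ and $p/q\to\rho\in[1,\infty)$. Also $z\to\infty$ and $z\le z_n$.

Call node $i$ *contested* if $y_ix_i\le z-\kappa$. Informally, its feature occurs too often in the other class to be ignored at level $z$. A node is contested with probability $\Phi_c(2\kappa-z)$.

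### 3.1 The squaring law

Our first result applies to any classifier with output $\sum_{j\in N_i}m(X_i,X_j)$, where $m$ is a measurable real function. Attention is the case $m(X_i,X_j)=e^{\Psi(X_i,X_j)}x_j$, since normalization does not affect signs. The total messages for and against the true label are

$$U_i=\sum_{j\in N_i}\big(y_im(X_i,X_j)\big)_+,\qquad V_i=\sum_{j\in N_i}\big(y_im(X_i,X_j)\big)_- .$$

**Theorem 4.** *If the classifier has level $z$, then for every fixed $\lambda>\rho$,*

$$\Pr\big[\text{node 1 is contested and } U_1>\lambda^2V_1\big]\to0 .$$

No moment condition on $m$ is needed. Changing the label of a node changes the density of its neighbors' features by a factor of at most $p/q$. We show that accurate classification forces enough concentration for this factor to pass to each of the two sums. The proof is in Appendix A.1.

### 3.2 The exact trade-off

**Assumption 2.** We have $\kappa\to\infty$, $G=\omega(\log n)$, and $B\to\infty$ or $B=\infty$. The following limits exist:

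$$u=\lim\,(2\kappa-z)\in[-\infty,\infty],\qquad r=\lim\frac{\sqrt{2\log\min(B,G)}}{\kappa}\in[0,\infty].$$

**Theorem 5.** *Under Assumption 2, let*

$$L^*=\Phi_c(u)\cdot\frac{(1-r)_+}{(1-r)_++\rho^2(1+r)} .$$

1. *Every $B$-flat attention function of level $z$ has leak at least $L^*-o(1)$.*
2. *If $\kappa^2=\omega(\log\log n)$ or $B=o(G/\log n)$, some $B$-flat attention function of level $z$ has leak $L^*+o(1)$.*

The factor $\Phi_c(u)$ is the fraction of contested nodes, and $\rho^2$ comes from Theorem 4. The parameter $r$ measures how far into the Gaussian tails a layer can reach. For $r<1$, an optimal layer attends to same-class neighbors with $|x_j|\approx(1-r)\kappa$ and to other-class neighbors with $|x_j|\approx(1+r)\kappa$. This produces the required opposing message with the least attention. The reach is governed by $G$ rather than by the degree, because on a weakly homophilous graph the messages must be spread over many neighbors. The proof is in Appendices A.2 and A.3.

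**Corollary 6.** *Suppose $\kappa\to\infty$ and $G=\omega(\log n)$. Consider attention functions of level $z$ that are $B$-flat for some constant $B$. Vanishing leak is achievable if and only if $2\kappa-z\to+\infty$. If $2\kappa-z\to-\infty$, the least leak is $q^2/(p^2+q^2)+o(1)$.*

The coefficients in [5, Corollary 4] are flat and have vanishing leak. When $\kappa\le\frac12\sqrt{2\log n}+O(1)$, a perfect classifier therefore cannot have such coefficients, even with $o(n)$ exceptional nodes. In this range, the best error rate of a flat layer with vanishing leak is $\Phi_c(\kappa)^{4+o(1)}$. However dense the graph is, it is worth only a doubling of $\kappa$ to such a layer.

### 3.3 Unrestricted attention and sinks

Taking $B=\infty$ and $z=z_n$ in Theorem 5 gives the following.

**Corollary 7.** *Let $\kappa=s\sqrt{2\log n}$ and $G=n^{\alpha+o(1)}=\omega(\log n)$, with $s>0$ and $\alpha\in[0,1]$ fixed. Among all attention functions that classify perfectly w.h.p., the least limiting leak is*

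$$\frac{s-\sqrt\alpha}{s-\sqrt\alpha+\rho^2(s+\sqrt\alpha)}\qquad\text{if }\sqrt\alpha<s<\tfrac12 .$$

*It is $0$ if $s\le\sqrt\alpha$ or $s>\frac12$.*

For $0<\alpha<\frac14$, the least leak starts at zero, increases as the features improve, and drops back to zero past $s=\frac12$. The next result explains the first zero region.

**Proposition 8.** *Under Assumption 2, suppose $u=-\infty$ and $r<\infty$. If a $B$-flat attention function has level $z$ and vanishing leak, then $\sum_{j\in N_1}\gamma_{1j}|x_j|=o(\kappa)$ in probability.*

Such a layer places almost all its attention on neighbors with $|x_j|=o(\kappa)$, which form a vanishing fraction of the neighborhood. Its output at a typical node is $o(\kappa)$. In contrast, the easy-regime layer of [5] outputs $(1+o(1))y_i\kappa$.

## 4 Explicit architectures and the critical intensity

The mechanism of [11] and the two-layer MLP of [5, Equations (3)–(5)] can be written as

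$$\Psi_{\rm sign}=t\,\operatorname{sign}(x_ix_j),\qquad \Psi_{\rm MLP}=\frac t\kappa\,\operatorname{sign}(x_ix_j)\min(|x_i|,|x_j|).$$

In the notation of [5], $t=2R(1-\beta)\|\mu\|$.

**Theorem 9.** *Suppose $\rho>1$ and $np=\omega(\log n)$. Fix $t\ge0$ and put $t^*=\frac12\log\rho$.*

1. *Let $\kappa\to\infty$ and use $\Psi_{\rm sign}$. If $t<t^*$, classification is perfect w.h.p. If $t>t^*$, then w.h.p. $\operatorname{sign}h_i=\operatorname{sign}x_i$ for every $i$.*
2. *Let $\kappa=s\sqrt{2\log n}$ with $s>0$ fixed, and use $\Psi_{\rm MLP}$. If $t<t^*$, classification is perfect w.h.p. If $t>t^*$, it is perfect w.h.p. for $s>t/(t+t^*)$, while for $s<t/(t+t^*)$ the number of errors is w.h.p. $n^{1-s^2(1+t^*/t)^2+o(1)}$.*

*In both parts the leak tends to $1/(1+\rho e^{2t})$.*

As $t\uparrow t^*$, both architectures approach the leak $1/(1+\rho^2)$ of Corollary 6. Just above $t^*$, the first one makes exactly the predictions of the graph-free classifier.

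Several heads can behave differently, because their value vectors may have opposite signs.

**Proposition 10.** *Suppose $\rho>1$, $np=\omega(\log n)$ and $\kappa\to\infty$. Let $0<\epsilon\to0$. Let $h^{(1)}$ and $h^{(2)}$ be the outputs of $\Psi_{\rm sign}$ with $e^{-2t}=\epsilon$ and $e^{-2t}=\epsilon^2$, respectively. Both heads are $O(1)$-flat and have vanishing leak, and $h^{(1)}-(1-2\epsilon)h^{(2)}$ classifies perfectly w.h.p.*

## 5 Summary of implications for practitioners

### 5.1 Should attention be trained to agree with labels?

In this model, agreement is free up to a point. A flat head can raise the homophily odds from $p/q$ to nearly $(p/q)^2$ and still classify perfectly. Going further sacrifices the nodes with the most misleading features. These nodes are rare, so average accuracy will barely register the loss.

### 5.2 Does small inter-class attention mean that those edges are unused?

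Not necessarily. Sinks and cancellation between heads both allow vanishing inter-class attention to determine predictions. The weighted values should be examined along with the coefficients, as recommended in [8].

## 6 Conclusion and future work

Dropping inter-class edges yields perfect classification in the easy regime. In much of the hard regime it prevents perfect classification, and Theorem 5 gives the exact trade-off. We have not determined the trade-off when $G=\Theta(\log n)$, where large deviations of the neighborhoods should matter. The case of several heads with a common value vector also remains open.

## Appendix A: Proofs

We use two standard inequalities [3]. Harris's inequality says that increasing events of independent real random variables are nonnegatively correlated. The Paley–Zygmund inequality says that $\Pr[W\ge\theta\,\mathbf EW]\ge(1-\theta)^2(\mathbf EW)^2/\mathbf EW^2$ for $W\ge0$ with $0<\mathbf EW^2<\infty$ and $0<\theta<1$.

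### A.1 Proof of Theorem 4

We begin with a comparison of sums that requires no moments.

**Lemma 11.** *Let $N\to\infty$. Let $\xi_1,\dots,\xi_N$ and $\xi'_1,\dots,\xi'_N$ be two i.i.d. families of nonnegative variables, whose laws may depend on $N$. Suppose that $1\le\rho_N\to\rho$ and*

$$\rho_N^{-1}\Pr[\xi_1\in E]\le\Pr[\xi_1'\in E]\le\rho_N\Pr[\xi_1\in E]$$

*for all Borel $E\subseteq(0,\infty)$. Let $c,\tau\ge0$ depend on $N$, and put $S=c+\sum_j\xi_j$ and $S'=c+\sum_j\xi_j'$. Fix $\lambda>\rho$.*

*(a) If $\Pr[S>\tau]\to0$, then $\Pr[S'>\lambda\tau]\to0$.*

*(b) If $\Pr[S\le\tau]\to0$, then $\Pr[S'<\tau/\lambda]\to0$.*

**Proof.** (a) Eventually $\tau\ge c$. Since $c+\lambda(\tau-c)\le\lambda\tau$, we may assume $c=0$. If $\tau=0$, then $N\Pr[\xi_1>0]\to0$ and the claim follows. Otherwise rescale to $\tau=1$.

Fix an integer $k$ and take $k$ disjoint blocks of $\lfloor N/k\rfloor$ indices. If every block contains a term above $1/k$, then $S>1$. By independence, the probability that a given block contains such a term tends to zero. Hence $N\Pr[\xi_1>1/k]\to0$, and the same holds for $\xi_1'$.

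Let $a$ be the mean of $\sum_j\xi_j\mathbf 1\{\xi_j\le1/k\}$. This sum has variance at most $a/k$, and eventually it is at most $1$ with probability at least $1/2$. Chebyshev's inequality gives $(a-1)_+^2\le2a/k$, so $a\le1+O(k^{-1/2})$. The corresponding truncation of $S'$ equals $S'$ w.h.p. It has mean at most $\rho_Na$ and variance at most $\rho_Na/k$. Thus $\limsup\Pr[S'>\lambda]=O(1/k)$ for large $k$. Let $k\to\infty$.

(b) The claim is trivial if $\tau\le c$. Otherwise $c+(\tau-c)/\lambda\ge\tau/\lambda$, so we may assume $c=0$ and $\tau=1$. Choose $\theta\to\infty$ with $\theta\le\sqrt N$ and $\Pr[S\le1]\le e^{-\theta}$. Then $(\mathbf Ee^{-\theta\xi_1})^N\le2e^{-\theta}\le e^{1-\theta}$, so

$$N\,\mathbf E[1-e^{-\theta\xi_1}]\ge N\big(1-e^{-(\theta-1)/N}\big)\ge\theta-2 .$$

It follows that $\mathbf Ee^{-\theta S'}\le e^{-(\theta-2)/\rho_N}$. By Markov's inequality,
$$\Pr[S'<1/\lambda]\le e^{\theta/\lambda-(\theta-2)/\rho_N}\to0 .\qquad\blacksquare$$

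Let $\nu_y$ be the density of $N(y\mu,\sigma^2I)$. Write $\Pr_y^X$ for probability conditional on $y_1=y$ and $X_1=X$. Under this law, the variables

$$Z_j=\mathbf 1\{j\in N_1\}\,m(X,X_j),\qquad j=2,\dots,n,$$

are i.i.d. On the event $j\in N_1$, the feature $X_j$ has subprobability density

$$f_y=\tfrac12(p\nu_y+q\nu_{-y}),\qquad\text{so that}\qquad q/p\le f_+/f_-\le p/q.\tag{1}$$

Put $S^\pm=m(X,X)_\pm+\sum_{j\ge2}(Z_j)_\pm$. The conditional error probabilities are

$$e_+(X)=\Pr\nolimits_+^X[S^+\le S^-],\qquad e_-(X)=\Pr\nolimits_-^X[S^+\ge S^-].$$

**Lemma 12.** *Suppose $e_\pm(X)\to0$ along a sequence of features $X$. Then there is a deterministic sequence $\tau\ge0$ such that, for every fixed $\lambda>\rho$,*

$$\Pr\nolimits_+^X\big[\tau/\lambda\le S^-<S^+\le\lambda\tau\big]\to1 .$$

**Proof.** Take $0<\delta\to0$ with $e_-(X)\le\delta^2$. Choose a quantile $\tau$ with $\Pr_-^X[S^+>\tau]\le\delta\le\Pr_-^X[S^+\ge\tau]$. The events $\{S^+\ge\tau\}$ and $\{S^-\le\tau\}$ are both increasing in $(Z_j)$. Harris's inequality gives

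$$\delta\,\Pr\nolimits_-^X[S^-\le\tau]\le\Pr\nolimits_-^X[S^-\le\tau\le S^+]\le\delta^2 .$$

By (1), Lemma 11(a) applies to $S^+$ and Lemma 11(b) applies to $S^-$. Finally, $S^-<S^+$ w.h.p. under $\Pr_+^X$ because $e_+(X)\to0$. ∎

**Lemma 13.** *If the classifier has level $z$, then for every fixed $\delta>0$,*

$$\Pr\big[x_1\le z-\kappa,\ \max(e_+(X_1),e_-(X_1))>\delta\ \big|\ y_1=1\big]\to0 .$$

**Proof.** Node 1 is misclassified with probability at most $\Phi_c(z)+o(1)=o(1)$. Markov's inequality therefore handles $e_+$.

Write $x$ for the normalized projection of $X$, and let $\mathcal B=\{X:x\le z-\kappa,\ e_-(X)>\delta\}$. Suppose that $\nu_+(\mathcal B)\ge\epsilon$ along a subsequence, for a fixed $\epsilon>0$. The slab $z-\kappa-\epsilon<x\le z-\kappa$ has $\nu_+$-measure at most $\epsilon/2$. On the rest of $\mathcal B$,

$$\nu_-/\nu_+=e^{-2\kappa x}\ge e^{-2\kappa(z-\epsilon-\kappa)}\ge e^{-(z-\epsilon)^2/2}.$$

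Since $\Phi_c(z)\le e^{-z^2/2}$, we get $\nu_-(\mathcal B)/\Phi_c(z)\to\infty$.

The number of nodes with $y_i=-1$ and $X_i\in\mathcal B$ is therefore binomial with mean $M=\omega(n\Phi_c(z))$. In particular $M\to\infty$, because $z\le z_n$. Let $W$ count the misclassified nodes among them. Then $\mathbf EW\ge\delta M$ and $\mathbf EW^2\le M^2+M\le2M^2$. Paley–Zygmund gives $\Pr[W\ge\delta M/2]\ge\delta^2/8$, which contradicts level $z$. ∎

Lemma 13 remains true for a sequence $\delta_n\to0$ that decreases slowly enough. Call $X$ *good* if $e_\pm(X)\le\delta_n$. Lemma 12 applies to every sequence of good features, so $\Pr_+^X[S^+>\lambda^2S^-]\to0$ uniformly over good $X$. This proves Theorem 4 conditional on $y_1=1$. For $y_1=-1$, apply the same argument to $-m(-X,-X')$. ∎

### A.2 Proof of Theorem 5, part 1

From now on $m(X_i,X_j)=e^{\Psi(X_i,X_j)}x_j$. We first show that the messages must be spread over about $\eta^{-2}$ neighbors or more. The second step of the proof is the classical symmetrization argument for concentration functions.

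**Lemma 14.** *Suppose $p>q$, $e_\pm(X)\to0$ and $K\to\infty$. Put $T=S^++S^-$. Then w.h.p. under $\Pr_+^X$,*

$$\sum_{j\ge2}Z_j^2\le K^2\eta^2T^2 .$$

**Proof.** The claim is trivial when $K\eta\ge1$, so assume $K\eta<1$. Take $\tau$ from Lemma 12 and let $\lambda=\rho+1$. Then w.h.p. $2\tau/\lambda\le T\le2\lambda\tau$.

*Step 1: the output is small.* Couple $\Pr_+^X$ and $\Pr_-^X$ as follows, independently for each $j\ge2$.

- With probability $q$, node $j$ is a *common* neighbor. It has the same feature under both laws, drawn from $(\nu_++\nu_-)/2$.
- With probability $(p-q)/2$, it is an *extra* neighbor. Its feature under $\Pr_y^X$ is drawn from $\nu_y$.
- Otherwise it is not a neighbor.

Let $T_0$ be the total absolute message from node 1 and the common neighbors. Let $E_y$ be that from the extra neighbors under label $y$. Given the neighbors and their features under label $y$, each neighbor is extra with probability at most $(p-q)/p\le2\eta$. Hence $\mathbf E[E_y/(T_0+E_y)]\le2\eta$, with $0/0=0$. Since $\sqrt K\eta\to0$, Markov's inequality gives $E_\pm\le2\sqrt K\eta T_0$ w.h.p.

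The two unnormalized outputs have opposite signs w.h.p., and they differ by at most $E_++E_-$. Therefore, w.h.p. under $\Pr_+^X$,

$$|S^+-S^-|\le\Delta:=8\lambda\sqrt K\eta\tau .$$

*Step 2: symmetrization.* Let $(\tilde Z_j)$ be an independent copy of $(Z_j)$ under $\Pr_+^X$, and put $D_j=Z_j-\tilde Z_j$. Then $|\sum_jD_j|\le2\Delta$ w.h.p. Given $(|D_j|)$, the signs of the nonzero $D_j$ are independent and uniform. The conditional fourth moment of $\sum_jD_j$ is thus at most $3(\sum_jD_j^2)^2$. By Paley–Zygmund, $(\sum_jD_j)^2\ge\frac14\sum_jD_j^2$ with conditional probability at least $3/16$. Hence $\sum_jD_j^2\le16\Delta^2$ w.h.p.

A nonzero message has the sign of $x_j$, and $x_j$ is symmetric. So $\Pr[\tilde Z_j\le0]$ and $\Pr[\tilde Z_j\ge0]$ are both at least $1/2$. Given $(Z_j)$, the variable $W=\sum_jZ_j^2\mathbf 1\{Z_j\tilde Z_j\le0\}$ is at most $\sum_jZ_j^2$ and has mean at least half of this. Thus $W\ge\frac14\sum_jZ_j^2$ with conditional probability at least $1/3$. Since $W\le\sum_jD_j^2$, we conclude that w.h.p.

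$$\sum_jZ_j^2\le64\Delta^2=O(K\eta^2T^2).$$

As $K\to\infty$, the claim follows. ∎

**Lemma 15.** *Under Assumption 2, let $\Psi$ be $B$-flat of level $z$. Fix $r'>r$ and let $I=\{j\in N_1:|g_j|>r'\kappa\}$. Outside an event of probability $o(1)$, if node 1 is contested then*

$$\sum_{j\in I}\gamma_{1j}|x_j|\le\kappa^{-3}.$$

**Proof.** Call this sum $Y$. There is a fixed $c>0$ with $\min(B,G)e^{-r'^2\kappa^2/2}\le e^{-4c\kappa^2}$ for large $n$. By passing to subsequences, we may treat two cases separately.

Suppose $B\le G$. Flatness gives $Y\le\frac B{|N_1|}\sum_{j\in I}(\kappa+|g_j|)$ w.h.p. The $g_j$ are independent of the graph, so the right side has mean $O(\kappa e^{-4c\kappa^2})$. Markov's inequality proves the claim.

Suppose $B>G$. We have $\mathbf E[\eta^2|I\setminus\{1\}|]\le G\,\Phi_c(r'\kappa)\le e^{-4c\kappa^2}$. So w.h.p. $1\notin I$ and $\eta^2|I|\le e^{-2c\kappa^2}$. By symmetry we may assume $y_1=1$, and by Lemma 13 we may assume that $X_1$ is good. Lemma 14 with $K=\kappa$ and the Cauchy–Schwarz inequality give, w.h.p.,

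$$Y\le\kappa\eta\sqrt{|I|}\sum_{j\in N_1}\gamma_{1j}|x_j|\le\kappa e^{-c\kappa^2}\big((1+r')\kappa+Y\big).$$

Rearranging proves the claim. ∎

We now prove the lower bound. We may assume $r<1$. Fix $r<r'<1$ and $\lambda>\rho$, and put

$$\ell=\frac{1-r'}{1-r'+\lambda^2(1+r')}<\frac1{1+\rho}.$$

Let $M_s$ and $M_d$ be the attention of node 1 on the members of $N_1\setminus I$ with the same label and with a different label, respectively. These nodes satisfy $(1-r')\kappa\le y_jx_j\le(1+r')\kappa$. Let $M_0$ be its attention on the neighbors $j\ne1$ with $|x_j|\le\kappa^{-2}$. For large $n$, these lie in $I$.

Let $\mathcal C$ be the event that node 1 is contested. On $\mathcal C$, outside an event of probability $o(1)$, we have $1\notin I$, and Lemma 15 and Theorem 4 give

$$M_s+M_d+M_0\ge1-\kappa^{-1},\qquad(1-r')\kappa M_s\le\lambda^2\big((1+r')\kappa M_d+\kappa^{-3}\big).$$

Together these imply $M_d\ge\ell(1-M_0)-o(1)$.

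Now condition on $y_1$, $N_1$ and all features. This determines $\mathcal C$, $M_0$ and the $\gamma_{1j}$. A neighbor $j\ne1$ has $y_j\ne y_1$ with conditional probability

$$\frac q{q+pe^{2\kappa y_1x_j}}.\tag{2}$$

For $|x_j|\le\kappa^{-2}$ this is $1/(1+\rho)+o(1)$, which eventually exceeds $\ell$. Therefore

$$\mathbf EL_1\ge\mathbf E\big[(M_d+\ell M_0)\mathbf 1_{\mathcal C}\big]\ge\ell\Pr[\mathcal C]-o(1)=\ell\,\Phi_c(u)-o(1).$$

Let $r'\downarrow r$ and $\lambda\downarrow\rho$. ∎

### A.3 Proof of Theorem 5, part 2

*Construction.* Fix $\delta>0$. Fix $r'=0$ or $0<r'<\min(r,1)$. Fix $b=1$ or $1<b<\rho$. Define

$$J_1=[(1-r')\kappa,\ (1-r')\kappa+1],\qquad J_2=[-(1+r')\kappa-1,\ -(1+r')\kappa],$$

and $\pi_k=\frac{p+q}2\Pr[x_1\in J_k]$. Put $s_i=\operatorname{sign}x_i$ and $\chi_i=\mathbf 1\{|x_i|\le z-\kappa+\delta\}$. For $X_j\ne X_i$, set

$$e^{\Psi(X_i,X_j)}=\begin{cases}b/(\pi_1|x_j|),&s_ix_j\in J_1,\\ \chi_i/(\pi_2|x_j|),&s_ix_j\in J_2.\end{cases}$$

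Give weight zero to all other pairs, including self-loops. To make $\Psi$ finite, replace every zero weight by $e^{-n}/(\kappa+|x_j|)$. This changes the numerator of $h_i$ by at most $ne^{-n}$ and its denominator by at most $ne^{-n}/\kappa$. Both changes are negligible below, since $\eta\ge n^{-1/2}$ eventually.

*Concentration.* Let $a=\varphi(r'\kappa+1)$, so that $\pi_k\ge(p+q)a/4$. If $r'=0$, then $a$ is constant. Otherwise $a\min(B,G)\ge e^{c\kappa^2}$ for some fixed $c>0$, and hence $aG\ge\max(e^{c\kappa^2},G/B)$. In both cases the hypotheses give

$$aB\to\infty,\qquad n\pi_k\eta^2\ge aG/4=\omega(\log n).\tag{3}$$

Let $K_{ik}$ count the neighbors $j\ne i$ with $s_ix_j\in J_k$. Given $(y_i,X_i)$, the counts $K_{i1}$ and $K_{i2}$ are binomial, with means

$$(n-1)\pi_1(1+s_iy_i\eta_1)\qquad\text{and}\qquad(n-1)\pi_2(1-s_iy_i\eta_2).$$

Here $\eta_k=\eta\,|\mathbf E[y_1\mid x_1\in J_k]|=(1-o(1))\eta$, because on each interval one class density exceeds the other by a factor of at least $e^{2(1-r')\kappa^2}$. By (3), Chernoff's bound and a union bound, w.h.p. all these counts are within a factor $1\pm o(\eta)$ of their means.

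*Level.* On this event, uniformly in $i$,

$$\frac{s_i}{n-1}\sum_{j\in N_i}e^{\Psi(X_i,X_j)}x_j=b(1+s_iy_i\eta)-\chi_i(1-s_iy_i\eta)+o(\eta).$$

Suppose $\chi_i=1$. If $s_i=y_i$, the main term is at least $2\eta$. If $s_i=-y_i$, it equals $-(1-\eta)(p/q-b)=-\Omega(\eta)$. So node $i$ is classified correctly.

If $\chi_i=0$, the prediction is $s_i$. An error then requires $-y_ig_i>z+\delta$. The expected number of nodes satisfying this inequality is $n\Phi_c(z+\delta)=o(n\Phi_c(z))$. Markov's inequality gives level $z$.

*Flatness and leak.* The total weights on the two intervals are

$$(1+o(1))\frac{nb(1+s_iy_i\eta)}{(1-r')\kappa}\qquad\text{and}\qquad(1+o(1))\frac{n\chi_i(1-s_iy_i\eta)}{(1+r')\kappa}.$$

Each individual weight is $O(1/(pa\kappa))$, and $|N_i|=\Theta(np)$ w.h.p. Thus $\gamma_{ij}=O(1/(a|N_i|))$, and $\Psi$ is $B$-flat by (3).

W.h.p. $s_1=y_1$. By Markov's inequality, w.h.p. all but an $o(1)$ fraction of the nodes counted by $K_{11}$ have label $s_1$. The same holds for $K_{12}$ and the label $-s_1$. Weights within an interval agree up to a factor $1+o(1)$. Since $(1+\eta)/(1-\eta)\to\rho$, we obtain

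$$\limsup\mathbf EL_1\le\Phi_c(u-\delta)\,\frac{1-r'}{1-r'+b\rho(1+r')}.$$

Now let $\delta\to0$, $b\to\rho$ and $r'\to\min(r,1)$ slowly enough with $n$ that all failure probabilities still vanish. The resulting leak is at most $L^*+o(1)$, and part 1 gives equality. ∎

### A.4 Proofs of Corollary 6 and Proposition 8

An attention function that is flat for a constant $B$ is also $\kappa$-flat, and $B=\kappa$ gives $r=0$. Apply part 1 of Theorem 5 along subsequences on which $2\kappa-z$ has a limit. This gives both lower bounds in Corollary 6. For the upper bounds, use the construction of Appendix A.3 with $r'=0$. It needs neither extra hypothesis of part 2, and its flatness constant depends only on $\rho$. ∎

For Proposition 8, node 1 is contested w.h.p. Let $M$ be its attention on the nodes with $y_1x_j<0$. Node 1 is w.h.p. not among them. By (2), each of the others has the opposite label with conditional probability at least $q/(p+q)$. Hence

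$$\mathbf EM\le(1+p/q)\,\mathbf EL_1+o(1)\to0 .$$

Lemma 15 with $r'=r+1$ gives, w.h.p.,

$$\sum_j\gamma_{1j}(y_1x_j)_-\le(r+2)\kappa M+\kappa^{-3}.$$

The right side is $o(\kappa)$ in probability. By Theorem 4, so is $\sum_j\gamma_{1j}(y_1x_j)_+$. ∎

### A.5 Proof of Theorem 9

By Chernoff's bound, w.h.p. every node has $(1+o(1))np/2$ neighbors in its own class and $(1+o(1))nq/2$ in the other. Since $\mathbf Ee^{|g_1|}\le2\sqrt e<e^{1.2}$, the same bound shows that w.h.p.

$$\sum_{j\in N_i}|g_j|\le2|N_i|\qquad\text{for all }i.\tag{4}$$

Put $\xi_j=x_j/\kappa$. In part 2 we also have $\max_j|\xi_j|=O(1)$ w.h.p. We work on these events.

Write $\xi_je^{\Psi(X_i,X_j)}=F(\xi_i,\xi_j)$. In part 1, $F$ is Lipschitz in its second argument, uniformly in the first. In part 2 the same holds on bounded sets. By (4), replacing every second argument $\xi_j$ by $y_j$ changes $\sum_{j\in N_i}F(\xi_i,\xi_j)$ by $O(|N_i|/\kappa)$. Uniformly in $i$, therefore,

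$$y_i\sum_{j\in N_i}F(\xi_i,\xi_j)=\frac{nq}2\big(\rho e^{t\theta_i}-e^{-t\theta_i}+o(1)\big).$$

Here $\theta_i=\operatorname{sign}(y_ix_i)$ in part 1, and $\theta_i$ is $y_i\xi_i$ clipped to $[-1,1]$ in part 2. The main term has the sign of $t\theta_i+t^*$. This proves part 1, and part 2 for $t<t^*$.

For part 2 with $t>t^*$, fix a small $\epsilon>0$. For large $n$, node $i$ is misclassified if $-y_ig_i>\kappa(1+t^*/t+\epsilon)$. It is classified correctly if $-y_ig_i<\kappa(1+t^*/t-\epsilon)$. The numbers of nodes beyond these two cutoffs are binomial, with means $n^{1-s^2(1+t^*/t\pm\epsilon)^2+o(1)}$. Use Markov's inequality when the exponent is negative and Chebyshev's when it is positive. Then let $\epsilon\to0$.

Finally, w.h.p. $\xi_1=y_1+o(1)$. By (4), all but an $o(1)$ fraction of the neighbors of node 1 have $\xi_j=y_j+o(1)$, and hence score $ty_1y_j+o(1)$. All scores are bounded. Thus $L_1\to1/(1+\rho e^{2t})$ in probability, and so in mean. ∎

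### A.6 Proof of Proposition 10

We use the degree estimates and (4) from Appendix A.5. Let $s_i=\operatorname{sign}x_i$. Let $R_i$ be the number of nodes in $N_i$ whose value has sign $-s_i$, divided by the number whose value has sign $s_i$. By (4), at most $2|N_i|/\kappa$ neighbors have a sign different from their label. Hence, uniformly in $i$,

$$R_i=\rho^{-s_iy_i}+o(1).$$

Let $v_i'$ and $v_i$ be the averages of $|x_j|$ over these two groups, respectively. By (4), both equal $(1+o(1))\kappa$. Therefore

$$h_i^{(1)}=s_i\,\frac{v_i-\epsilon R_iv_i'}{1+\epsilon R_i}=s_iv_i\big(1-2\epsilon R_i+o(\epsilon)\big),\qquad h_i^{(2)}=s_iv_i\big(1+o(\epsilon)\big).$$

It follows that

$$h_i^{(1)}-(1-2\epsilon)h_i^{(2)}=2\epsilon s_iv_i\big(1-\rho^{-s_iy_i}+o(1)\big),$$

which has the sign of $y_i$ for every $i$.

Each head puts its largest coefficients, with total mass $1-o(1)$, uniformly on the $\Theta(|N_i|)$ neighbors of sign $s_i$. It is therefore $O(1)$-flat. W.h.p. $s_1=y_1$, and all but an $o(1)$ fraction of these neighbors of node 1 have label $y_1$. So the leak of each head vanishes. ∎
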